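\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\fb}{f_{\rm bal}}
\newcommand{\fM}{f_{\rm M}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cut}{cut}

\title{Arbitrary Balancing Curves and Re-entrant Transitions\\
in Regular Networks with Transportation Bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study resource allocation with independent Gaussian capacities, equal
link bandwidths and zero resistance. Mean-field theory gives one transition,
after which the fraction of balanced nodes rises along a curve fixed by
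Maxwell's construction. We show that on specially designed regular networks
this fraction can rise and fall in any prescribed way. On a bounded range of
bandwidths, with the thermodynamic and zero-tolerance limits taken first, a
continuous curve is a high connectivity limit of balanced fractions if and
only if it lies between zero and the Maxwell curve. At connectivity three,
every continuous curve with values in $[0,1]$ on a compact interval of
positive bandwidths can be approximated after a change of bandwidth scale,
and its zeros are reproduced exactly. The construction also gives periodic
three-dimensional graphs on which the zero-temperature Gaussian random field
Ising ferromagnet loses and regains long-range order any prescribed finite
number of times.
\end{abstract}

\section{Introduction}

The sharing of random supplies and demands over a network is a convex
optimization problem with quenched disorder, and it has been analysed with
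the methods of spin glass theory \cite{ws}. Yeung and Wong \cite{yw,yw2}
limited the current on each link and found a phase transition. Let every node
have $c$ links of bandwidth $\tilde W/c$, and let the capacities be Gaussian
with unit variance and negative mean. In their high connectivity theory, a
fraction of the nodes ends up with one common shortage. This fraction of
\emph{balanced} nodes is the largest root $\fM(\tilde W)$ of
\begin{equation}\label{maxwell}
 f=\erf\bigl(\tilde W f/\sqrt2\bigr).
\end{equation}
We call $\fM$ the Maxwell curve. It is continuous, vanishes for
$\tilde W\le\sqrt{\pi/2}$, and increases strictly thereafter.

One would expect the shape of this curve to be general, even if its values
are not. Wider links can only lower the optimal cost, so each network ought
to have one critical bandwidth with a balanced phase above it. However, two
observations made in \cite{yw} at low connectivity suggest a way for this to
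fail. Some nodes serve as \emph{relays} between their neighbors, and a
saturated link is a \emph{bottleneck} which hides whatever lies behind it.
Suppose that a bottleneck connects a relay to a large surplus or deficit.
Widening the bottleneck then consumes bandwidth that the relay needs for
balancing its other neighbors.

We show that this mechanism can produce any dependence on the bandwidth.
The results are for zero resistance, and the networks are fixed before the
capacities are drawn. First, at connectivity three, the balanced fraction can
follow any continuous function from a compact interval of positive bandwidths
to $[0,1]$, to any accuracy and up to a change of scale
(Theorem~\ref{cubic}). For instance, a one per cent increase of all
bandwidths can reduce it from above $0.99$ to exactly zero. Second, we
determine all the continuous curves that arise from regular networks as
$c\to\infty$, when balance is measured at each fixed $c$ before the limit is
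taken. They are exactly the curves between $0$ and $\fM$
(Theorem~\ref{dense}). Thus Eq.~(\ref{maxwell}) extends to all regular
networks as an asymptotic upper bound, and no further restriction on the
shape of the curve is valid.

The level sets of the optimal allocation are ground states of the random
field Ising model (RFIM). On $\Z^3$ this model is ordered at weak disorder
\cite{imbrie,bk,dz} and disordered at strong disorder \cite{ap}. We show that
on other periodic three-dimensional graphs, at zero temperature, the two
phases can alternate any finite number of times (Theorem~\ref{lattice}).

Re-entrance on specially built graphs has been proved for other models.
Schonmann and Tanaka \cite{st} obtained it in the temperature, for an Ising
ferromagnet in a uniform field on a tree. Brightwell, H\"aggstr\"om and
Winkler \cite{bhw} treated the hard-core and Widom--Rowlinson models, and
Pei \cite{pei} the $\pm J$ model on a decorated planar lattice. Our method
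belongs to this tradition, in which a small subgraph acts as an effective
bond \cite{fisher}. In total variation denoising, which is equivalent to the
present problem, groups of equal values are known to split for particular
data as the penalty grows \cite{hoefling}. We know of no earlier proof of
re-entrance with equal ferromagnetic couplings and independent, identically
distributed, centred Gaussian fields. The new step is that a relay with a
bottleneck \emph{subtracts} one effective coupling from another.

Section~\ref{model} defines the model and Section~\ref{analysis} gives its
spin representation. Section~\ref{relays} builds weighted networks with a
prescribed behavior. We convert them into regular networks with identical
links at low connectivity in Section~\ref{low}, and at high connectivity in
Section~\ref{high}. Section~\ref{end} concludes.

\section{The model}\label{model}

A network is a simple $c$-regular graph on $N$ nodes. Node $i$ has capacity
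$\Lambda_i=\avg\Lambda+h_i$, where $\avg\Lambda<0$ is fixed and the $h_i$ are
independent standard Gaussians. The current from $j$ to a neighbor $i$ is
$y_{ij}=-y_{ji}$, with $|y_{ij}|\le W$. The currents minimize
\begin{equation}\label{cost}
 \frac R2\sum_{(ij)}y_{ij}^2+\frac12\sum_i\xi_i^2,\qquad
 \xi_i=\Bigl(-\Lambda_i-\sum_{j\sim i}y_{ij}\Bigr)_+ ,
\end{equation}
where $(ij)$ runs over links and $x_+=\max(x,0)$. The optimal shortages
$\xi_i$ are unique, and the chemical potentials are $\mu_i=-\xi_i$.

At finite $c$, a positive resistance $R$ tilts the Maxwell plateau \cite{yw}.
To study exact balance we set $R=0$, returning to $R>0$ in
Section~\ref{resist}. For a tolerance $0<\delta<|\avg\Lambda|$ let
\[
 f_N(\delta)=\frac1N\sum_i\P\bigl(|\mu_i-\avg\Lambda|<\delta\bigr).
\]
For a sequence of networks with $N\to\infty$ and fixed $c$, the balanced
fraction is
\begin{equation}\label{fbal}
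 \fb=\lim_{\delta\downarrow0}\ \lim_{N\to\infty}f_N(\delta).
\end{equation}
Every assertion about $\fb$ is meant to hold with both the upper and the
lower limit in $N$.

\section{Analysis}\label{analysis}

For spins $\sigma_i=\pm1$, write the negative of the RFIM energy as
\[
 U_\delta(\sigma)=W\sum_{(ij)}\sigma_i\sigma_j+\sum_i(h_i+\delta)\sigma_i ,
\]
and let $m(\sigma)=N^{-1}\sum_i\sigma_i$. For fixed $\delta$ the maximizer
$\sigma^\delta$, called the ground state, is almost surely unique. We set
$\sgn0=1$. The first part of the following lemma is the known correspondence
between total variation problems and minimum cuts \cite{hochbaum,chambolle}.

\begin{lemma}\label{ising}
Let $z_i=h_i+\sum_{j\sim i}y_{ij}$, where $y$ minimizes $\sum_iz_i^2$ subject
to $|y_{ij}|\le W$. Then $\mu_i=\min(\avg\Lambda+z_i,0)$, and almost surely
$\sigma_i^\delta=\sgn(z_i+\delta)$. For $0<\delta<|\avg\Lambda|$,
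\begin{equation}\label{abs}
 f_N(\delta)=\E\,m(\sigma^\delta),\qquad
 0\le\E|m(\sigma^\delta)|-f_N(\delta)\le\frac4{\delta\sqrt N}.
\end{equation}
\end{lemma}

\begin{proof}
The optimality condition is that $y_{ij}=W$ whenever $z_j>z_i$. It implies
the same condition with $\min(\avg\Lambda+z,0)$ in place of $z$, which is the
optimality condition for Eq.~(\ref{cost}) at $R=0$. Next, up to a constant,
\[
 U_\delta(\sigma)=\sum_i(z_i+\delta)\sigma_i
 -\sum_{(ij)}\bigl[W|\sigma_i-\sigma_j|+y_{ij}(\sigma_i-\sigma_j)\bigr].
\]
Each bracket is nonnegative. The choice $\sigma_i=\sgn(z_i+\delta)$ makes all
of them vanish and maximizes the first sum. This holds for either convention
for $\sgn0$, so $z_i\ne-\delta$ almost surely. The vector $z$ is unique and
is an odd function of $h$. Hence $\E\sigma_i^\delta=\P(|z_i|<\delta)$, which
is the identity in Eq.~(\ref{abs}).

Let $G(\delta)=N^{-1}\max U_\delta$. Then
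$\delta\,m(\sigma^\delta)\ge G(\delta)-G(0)$. Since $\E G$ is even and
convex, $\E G(\delta)\ge\E G(0)$. The Gaussian Poincar\'e inequality bounds
the variance of $G$ by $1/N$. So the negative part of $m(\sigma^\delta)$ has
mean at most $2/(\delta\sqrt N)$.
\end{proof}

We will also use the following fact, with $\kappa=1/6$. For every $\ell$ and
every sufficiently large even $n$, there is a 3-regular graph on $n$ vertices
with girth greater than $\ell$ in which the number of edges leaving any set
$S$ satisfies
\begin{equation}\label{expand}
 \cut(S)\ge\kappa\min(|S|,n-|S|).
\end{equation}
Indeed, a random 3-regular graph satisfies Eq.~(\ref{expand}) with
probability tending to one \cite{b88}, and has girth greater than $\ell$ with
probability bounded away from zero \cite{b80}.

\section{Relays and Bottlenecks}\label{relays}

In this section we allow \emph{weighted networks}. Nodes $\alpha$ have
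independent centred Gaussian fields $h_\alpha$ of variances $v_\alpha\ge0$,
and links have weights $w_{\alpha\beta}\ge0$. The bandwidth scale $t$ ranges
over $I=[t_0,t_1]\subset(0,\infty)$. For a spin configuration $\tau$ put
\[
 U(\tau)=t\sum_{(\alpha\beta)}w_{\alpha\beta}\tau_\alpha\tau_\beta
 +\sum_\alpha h_\alpha\tau_\alpha,\qquad
 m(\tau)=\frac{\sum_\alpha v_\alpha\tau_\alpha}{\sum_\alpha v_\alpha},
\]
and $\gap(\tau)=\max U-U(\tau)$.

\subsection{Effective Links}

An \emph{element} $\Gamma$ is a finite weighted network with two terminals,
whose fields are not counted as part of the element. Its total weight is
$w(\Gamma)$ and its total variance is $v(\Gamma)$. Maximizing $U$ over the
inner spins, with terminal spins $s$ and $s'$, gives a function
\[
 V(s,s')=V_0+Jss'+As+A's'.
\]
Since $V$ differs from $\sum|h_\alpha|$ by at most $t\,w(\Gamma)$, each of
$|J|,|A|,|A'|$ is at most $t\,w(\Gamma)$. Reversing all fields preserves
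$V_0$ and $J$ and reverses $A$ and $A'$. Thus $\E A=\E A'=0$.

For a function $q$ on $I$, the error of the element is
$\err=|J-q(t)|+|A|+|A'|$. We call $\Gamma$ a \emph{$\gamma$-approximant} of
$q$ if $v(\Gamma)\le\gamma$ and $\E\err\le\gamma$ for all $t\in I$.

Let $\Gamma^{(r)}$ consist of $r$ independent copies of $\Gamma$ in parallel,
with weights divided by $r$ and variances by $r^2$. Its coefficients are
averages of $r$ independent copies of those of $\Gamma$. Hence
$w(\Gamma^{(r)})=w(\Gamma)$, $v(\Gamma^{(r)})=v(\Gamma)/r$, and its
coefficients satisfy
\begin{equation}\label{average}
 \E\bigl(|J-\E J_\Gamma|+|A|+|A'|\bigr)\le3t_1w(\Gamma)/\sqrt r .
\end{equation}

\begin{lemma}\label{universal}
Every continuous $q:I\to[0,\infty)$ is a uniform limit of functions
$t\mapsto\E J_\Gamma(t)$. Consequently it has a $\gamma$-approximant for
every $\gamma>0$. The elements can be taken connected, with positive rational
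weights and inner variances.
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the set of nonnegative uniform limits of the functions
$\E J_\Gamma$. By Eq.~(\ref{average}), its members have $\gamma$-approximants
for all $\gamma$. Parallel connection and rescaling show that $\mathcal Q$ is
closed under sums and nonnegative multiples. A single link gives
$t\in\mathcal Q$.

Join one inner node of variance $4$ to both terminals by links of weight $1$.
Then $V=|t(s+s')+2Z|$ with $Z$ standard Gaussian, so $J=(t-|Z|)_+$. Therefore
$t\zeta(t)\in\mathcal Q$, where $\zeta(t)=\E(1-|Z|/t)_+$ is continuous,
positive and strictly increasing.

The main step is
\begin{equation}\label{subtract}
 q_1,q_2\in\mathcal Q\quad\Longrightarrow\quad(q_1-q_2)_+\in\mathcal Q .
\end{equation}
Take a relay node with no field. Join it to each terminal by an ideal link of
coupling $q_1(t)$. Join it also, by an ideal link of coupling $2q_2(t)$, to a
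reservoir node with field $h$. When $|h|\ge2q_2$ the last link is a
bottleneck, and
\[
 V(s,s')=|h|+\bigl|q_1(s+s')+2q_2\sgn h\bigr|.
\]
For either sign of $h$ this gives
\[
 J=\tfrac14\bigl[2(q_1+q_2)+2|q_1-q_2|-4q_2\bigr]=(q_1-q_2)_+ .
\]
Since $|J|\le2q_1$ for all $h$, the mean of $J$ tends uniformly to
$(q_1-q_2)_+$ as the variance of $h$ grows. Replacing the three ideal links
by $\gamma$-approximants changes $J$ by at most the sum of their errors,
whose mean is at most $3\gamma$. This proves Eq.~(\ref{subtract}).

Now write $q(t)=tF(\zeta(t))$, with $F\ge0$ continuous on $\zeta(I)$. We may
assume that $F$ is piecewise linear. Then
\[
 q(t)=a_0t+\sum_ja_j\bigl(t\zeta(t)-\zeta_jt\bigr)_+
\]
for finitely many real $a_j$ and positive $\zeta_j$. By Eq.~(\ref{subtract}),
each function multiplying a coefficient belongs to $\mathcal Q$. Collect the
positive and negative coefficients separately and apply Eq.~(\ref{subtract})
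once more. This gives $q\in\mathcal Q$.

Finally, $\E J$ is Lipschitz in the weights and standard deviations,
uniformly on $I$. We can therefore perturb them to positive rational values,
adding weak links if needed for connectedness.
\end{proof}

\subsection{Networks with a Prescribed Magnetization}

Let $g:I\to[0,1)$ be continuous. Define $p$ and $q$ by
\[
 \erf\bigl(p(t)/\sqrt2\bigr)=g(t),\qquad q(t)=p(t)/\kappa .
\]
Take a 3-regular \emph{backbone} on $n$ vertices satisfying
Eq.~(\ref{expand}). At each vertex $x$ put a \emph{core} node of rational
variance $v_0>0$ and a \emph{load} node $x'$ of variance $1$. Join each load
to its core by a $\gamma$-approximant of $p$. Join neighboring cores by
$\gamma$-approximants of $q$. We use copies of two fixed elements throughout,
and call the resulting network $H_n$.

We say that a sequence of weighted networks \emph{tracks $g$ within
$\varepsilon$} if there is $\eta>0$ with the following property. For every
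$t\in I$ and all random configurations $\tau_n$, which may depend on the
fields and on additional randomness,
\[
 \limsup_n\frac{\E\gap(\tau_n)}n\le\eta
 \quad\Longrightarrow\quad
 \limsup_n\E\bigl||m(\tau_n)|-g(t)\bigr|\le\varepsilon .
\]
This property concerns all states of low energy. It will therefore survive
the approximations made in later sections.

\begin{lemma}\label{track}
Given $\varepsilon>0$, the sequence $H_n$ tracks $g$ within $\varepsilon$
whenever $v_0$ and $\gamma$ are sufficiently small.
\end{lemma}

\begin{proof}
Consider the ideal function of the core and load spins,
\[
 U^\circ(\tau)=q\sum_{(xy)}\tau_x\tau_y+\sum_x(h_{x'}+p\tau_x)\tau_{x'},
\]
and its gap $\gap^\circ$. Let $s$ be the majority core spin, and let $j$
cores disagree with it. Setting all cores to $s$ gains at least $2q\kappa j$
in the first sum and loses at most $2pj=2q\kappa j$ in the second. Optimizing
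the loads afterwards shows that
\[
 \gap^\circ(\tau)\ge2\sum_{x:\ \tau_{x'}\ne\sgn(h_{x'}+ps)}|h_{x'}+ps| .
\]
For any $\theta>0$, the number of terms in this sum is at most
$\#\{x:|h_{x'}+ps|\le\theta\}+\gap^\circ/(2\theta)$. For each fixed $s$, the
variables $\sgn(h_{x'}+ps)$ are independent with mean $sg$. Summing the
errors over both values of $s$, the mean load spin $m'$ obeys
\[
 \E\bigl||m'|-g\bigr|\le\frac2{\sqrt n}+4\theta
 +\frac{\E\gap^\circ}{\theta n}.
\]
There are $5n/2$ elements $e$ in $H_n$. Maximizing over their inner spins
gives
\[
 \gap^\circ\le\gap+2\sum_x|h_x|+2\sum_e\err_e .
\]
So $\E\gap^\circ\le\E\gap+(2\sqrt{v_0}+5\gamma)n$. Also
$|m-m'|\le2v_0+5\gamma$. Take $\theta=\varepsilon/8$, and then $\eta$, $v_0$
and $\gamma$ small.
\end{proof}

\begin{lemma}\label{unit}
For every continuous $g:I\to[0,1]$ and $\varepsilon>0$, there are connected
weighted networks which track $g$ within $\varepsilon$ and have all variances
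equal to $1$. Their number of nodes is proportional to $n$, their degrees are
bounded, and their weights belong to a fixed finite set.
\end{lemma}

\begin{proof}
Let $H_n$ track $\min(g,1-\varepsilon/3)$ within $\varepsilon/3$, with
constant $\eta$. Choose $v_*$ so that every $v_\alpha/v_*$ is an integer.
Replace $\alpha$ by a path of $v_\alpha/v_*$ nodes of variance $v_*$, joined
by links of weight $K$. Attach its old links to the first node, and identify
$h_\alpha$ with the sum of the fields on the path.

For a configuration $\tau$ of the new network, let $\bar\tau$ be the spins of
the first nodes and $B$ the number of nonconstant paths. Aligning such a path
with its first node gains at least $2Kt_0-2\sum_{i\in\alpha}|h_i|$. Hence
\[
 \gap(\bar\tau)+Kt_0B\le\gap(\tau)
 +\sum_\alpha\Bigl(2\sum_{i\in\alpha}|h_i|-Kt_0\Bigr)_+ .
\]
For large $K$ the last sum has mean at most $\eta n/2$. If
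$\limsup\E\gap(\tau)/n\le\eta/2$, the tracking property then applies to
$\bar\tau$, and $\limsup\E B/n\le\eta/(Kt_0)$. For large $K$ this gives
$\limsup\E|m(\tau)-m(\bar\tau)|\le\varepsilon/3$. Finally, divide all weights
and fields by $\sqrt{v_*}$.
\end{proof}

\section{Re-entrant Transitions at Low Connectivity}\label{low}

\begin{theorem}\label{cubic}
Let $R=0$, let $g:[t_0,t_1]\to[0,1]$ be continuous with $t_0>0$, and let
$\varepsilon>0$. There are $W_0>0$ and a sequence of connected 3-regular
networks such that, for every $t\in[t_0,t_1]$, at bandwidth $W=W_0t$,
\[
 |\fb-g(t)|\le\varepsilon,\qquad\text{and}\qquad
 \fb=0\ \text{ if }g(t)=0 .
\]
\end{theorem}

Lowering $g$ slightly where it is close to $1$, we may assume $g<1$. We start
from networks $H_n$ which track $g$ within $\varepsilon/2$, as in
Lemma~\ref{track}. The parameters are chosen in the order $v_0$, $\gamma$,
and then a large integer $L$.

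\subsection{Replacing Nodes by Rigid Blocks}\label{blocks}

Fix $D$ so that all $Dw_{\alpha\beta}$ are even integers, and put
$d_\alpha=D\sum_\beta w_{\alpha\beta}$. Fix
$\ell\ge4\max_\alpha d_\alpha/\kappa$. Let $L$ be large, with all
$L^2v_\alpha$ even integers.

For each $\alpha$, take a 3-regular graph on $L^2v_\alpha-d_\alpha$ vertices
which satisfies Eq.~(\ref{expand}) and has girth greater than $\ell$.
Subdivide $d_\alpha$ edges at mutual distances greater than $\ell$, and call
the new vertices \emph{ports}. This gives a block $Q_\alpha$ of exactly
$L^2v_\alpha$ nodes. Join $Q_\alpha$ to $Q_\beta$ by $Dw_{\alpha\beta}$ links
between ports, using each port once. The resulting network is connected and
3-regular. Set $W_0=L/D$.

The sums $h_\alpha=L^{-1}\sum_{i\in Q_\alpha}h_i$ are independent Gaussians
of variances $v_\alpha$. If $\sigma$ equals $\tau_\alpha$ throughout each
$Q_\alpha$, then
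\begin{equation}\label{blockU}
 U_\delta(\sigma)={\rm const}
 +L\Bigl[U(\tau)+\delta L\sum_\alpha v_\alpha\tau_\alpha\Bigr].
\end{equation}
We take $|\delta|\le L^{-2}$. Call a block \emph{rigid} if
$|h_i|\le\sqrt L$ at all its nodes. This fails with probability at most
$2L^2v_\alpha e^{-L/2}$.

\begin{lemma}\label{rigid}
For large $L$, a ground state is constant on every rigid block, whatever the
spins outside that block.
\end{lemma}

\begin{proof}
Let $S\subset Q_\alpha$ have $|S|\le|Q_\alpha|/2$ and contain $P(S)$ ports.
Counting only links within the block, we claim that
\[
 \cut(S)-P(S)\ge\kappa|S|/2 .
\]
Both sides add over the components of $S$, so let $S$ be connected. If
$|S|\le\ell$, it induces a tree with $P(S)\le1$, and
$\cut(S)=|S|+2-P(S)$. If $|S|>\ell$, Eq.~(\ref{expand}) before subdivision
gives $\cut(S)\ge\kappa(|S|-d_\alpha)$, so the left side is at least
$\kappa|S|-2d_\alpha$. The claim follows in both cases.

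Flipping a nonempty minority set $S$ in a rigid block therefore gains at
least $(W\kappa-2\sqrt L-2)|S|$. This is positive for large $L$, since
$W\ge Lt_0/D$.
\end{proof}

Let $\tau_\alpha$ be the majority spin of $\sigma^\delta$ on $Q_\alpha$.
Making all blocks constant lowers $U_\delta$ by at most
\[
 \sum_{\alpha\ {\rm not\ rigid}}
 \Bigl(2Wd_\alpha+2\sum_{i\in Q_\alpha}|h_i+\delta|\Bigr).
\]
By the Cauchy--Schwarz inequality, its mean is $O(nL^3e^{-L/4})$.
Equation~(\ref{blockU}) and the optimality of $\sigma^\delta$ then give
$\E\gap(\tau)=O(n/L)$. Also
$\E|m(\sigma^\delta)-m(\tau)|=O(L^2e^{-L/2})$. These bounds are uniform in
$n$, $t$ and $\delta$. For large $L$, tracking and Eq.~(\ref{abs}) yield
\begin{equation}\label{lowapprox}
 \limsup_N|f_N(\delta)-g(t)|\le\varepsilon
 \qquad(0<\delta\le L^{-2},\ t\in I).
\end{equation}
This proves the first assertion of Theorem~\ref{cubic}.

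\subsection{Complete Loss of Balance}\label{locking}

Suppose $g(t)=0$, so that $p(t)=q(t)=0$. We adapt the percolation argument
for strong disorder \cite[Appendix A]{ap}. For later use, we allow any
backbone with at most six elements at each core.

Let $v_1=v_0+6\gamma$. Call a core $x$ \emph{locked} if all blocks of the
elements at $x$, including their terminals, are rigid, and
\[
 |h_x|>\sum_{e\ni x}\err_e+v_1/L .
\]
A locked core has spin $\sgn h_x$ in the ground state for every
$|\delta|\le L^{-2}$. Otherwise we could flip its block and reset the inner
blocks of its elements optimally. By Lemma~\ref{rigid} and
Eq.~(\ref{blockU}), the gain would be at least
$2L(|h_x|-\sum_{e\ni x}\err_e-v_1/L)>0$.

The field $h_x$ is independent of the errors. Hence
\[
 \P(x\text{ is unlocked})\le6\gamma/\sqrt{v_0}+O(1/L)\le12^{-37},
\]
provided that $\gamma$ is small compared with $\sqrt{v_0}$ and $L$ is large.
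The locking events of cores at mutual backbone distances at least three are
independent. A ball of radius two has at most $37$ vertices. So the
probability that a given core starts a self-avoiding path of $j$ unlocked
cores is at most
\begin{equation}\label{paths}
 6^j\,(12^{-37})^{j/37}=2^{-j}.
\end{equation}

Fix a node $i$, and let $S$ be its connected component among the nodes with
the same value of $z$. If $|z_i|<\delta\le L^{-2}$, then $\sigma^\delta$ and
$\sigma^{-\delta}$ disagree on $S$, so $S$ meets no locked core block. Apply
Eq.~(\ref{paths}) to the one or two cores belonging to the part of $H_n$
which contains $i$. Outside an event of probability $2^{1-j}$, the size of
$S$ is then at most a constant $K_j$ independent of $n$.

All links leaving $S$ are saturated. Therefore
$|S|z_i=\sum_{l\in S}h_l+W\nu$ for an integer $|\nu|\le3|S|$. The number of
possible pairs $(S,\nu)$ with $|S|\le K_j$ is bounded independently of $n$.
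For each pair, the right side has a bounded density. It follows that
\[
 \P(|z_i|<\delta)\le2^{1-j}+C_j\delta ,
\]
uniformly in $i$ and $n$. Letting $\delta\to0$ and then $j\to\infty$ gives
$\fb=0$. This completes the proof of Theorem~\ref{cubic}.\qed

\subsection{Periodic Networks in Three Dimensions}

A graph is $\Z^3$-periodic if $\Z^3$ acts freely on it by automorphisms with
finitely many orbits. On an infinite graph, a ground state is a configuration
which no finite change improves.

\begin{theorem}\label{lattice}
Let $I_0,I_1$ be disjoint compact subsets of $(0,\infty)$. There are $W_0>0$
and a connected, 3-regular, $\Z^3$-periodic graph on which the
zero-temperature RFIM, with independent standard Gaussian fields and all
couplings equal to $W_0t$, behaves as follows. For $t\in I_0$, the ground
state is almost surely unique. For $t\in I_1$, there is long-range order: a
fixed node has mean spin at least $1/2$ under plus boundary conditions, along
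a sequence of finite regions exhausting the graph.
\end{theorem}

We use the simultaneous flip of spins and fields due to Ding and Zhuang
\cite{dz}. Let $\mathcal S$ be the family of connected subsets of a box in
$\Z^3$ which contain the origin and have connected complement in $\Z^3$.
At most $C^j$ of them have an edge boundary $\partial S$ of size $j$, with
$C$ absolute.

We also need the following estimate of Fisher, Fr\"ohlich and Spencer
\cite{ffs}, in the form used in \cite[Eq.~(17)]{dz}. There is an absolute
constant $c_0>0$ with this property. Suppose that $\rho\le c_0$ and that
random variables $\Delta_S$, with $\Delta_\emptyset=0$, satisfy
\begin{equation}\label{increments}
 \P(|\Delta_S-\Delta_{S'}|\ge\lambda)
 \le2\exp\bigl[-\lambda^2/(8\rho^2|S\triangle S'|)\bigr]
\end{equation}
for all $\lambda>0$ and all subsets $S,S'$ of the box. Then
\begin{equation}\label{ffs}
 \P\bigl(|\Delta_S|\ge|\partial S|\text{ for some }S\in\mathcal S\bigr)
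 \le e^{-c_0/\rho^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{lattice}]
Choose $I\supset I_0\cup I_1$ and a continuous $q\ge0$ which equals $0$ on
$I_0$ and $1$ on $I_1$. Choose a rational $v_0$ so that $\rho=\sqrt{8v_0}$
satisfies $\rho\le c_0$ and $e^{-c_0/\rho^2}\le1/8$. Choose $\gamma\le1/4$
small enough for Section~\ref{locking}. By Lemma~\ref{universal}, fix
$\Gamma$ with $|\E J_\Gamma-q|\le\gamma/2$ on $I$.

Put a core of variance $v_0$ at each vertex of $\Z^3$ and a copy of
$\Gamma^{(r)}$ on each edge, with no loads. For large $r$, this element is a
$\gamma$-approximant of $q$ with variance at most $v_0/3$. Apply the block
construction of Section~\ref{blocks} periodically.

For $t\in I_0$, Eq.~(\ref{paths}) shows that removing the locked core blocks
leaves only finite components. All ground states agree on the locked blocks.
On each finite component, the maximizer with given boundary spins is almost
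surely unique. This proves uniqueness.

Now let $t\in I_1$. Call a backbone edge \emph{good} if its element has
$\err\le1/2$ and all its blocks, including the terminals, are rigid. By
Eq.~(\ref{average}), the probability $\pi_0$ of being bad can be made
arbitrarily small by taking $r$ and then $L$ large. The constant
$a=1/(2+4t_1w(\Gamma))$ does not depend on $r$ or $L$. Vertex-disjoint edges
are independent, and any set of edges of $\Z^3$ contains a matching of at
least $1/11$ of its size. Thus the probability that some $S\in\mathcal S$ has
at least $a|\partial S|$ bad boundary edges is at most
\begin{equation}\label{badedges}
 \sum_{j\ge1}(2C)^j\pi_0^{aj/11}\le1/8 .
\end{equation}

Leave free the cores in a box and all elements touching them, and fix the
other spins to $+1$. Let $M(h)$ be the maximum of $U_0$ in this region. A
\emph{cell} is a core together with its three elements in the positive
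coordinate directions. It has at most $2v_0L^2$ nodes. Let $h^S$ be $h$ with
its sign reversed in the cells of $S$, and put
\[
 \Delta_S=2\bigl[M(h^S)-M(h)\bigr]/L .
\]
Given the fields outside these cells, $\Delta_S$ has mean zero, and each of
its partial derivatives is at most $4/L$ in absolute value. Moreover,
$\Delta_S-\Delta_{S'}$ has the law of $\Delta_{S\triangle S'}$. Gaussian
concentration therefore gives Eq.~(\ref{increments}) with $\rho^2=8v_0$.

Mark one node in each core block. Suppose that the marked spin at the origin
is $-1$. Let $S$ be its cluster of negative marked spins in $\Z^3$, with the
holes filled. Across each edge of $\partial S$, the marked spins are $-1$
inside and $+1$ outside. Reverse all spins and fields in the cells of $S$.
Only the contributions of the elements on $\partial S$ can change.

On a good boundary edge, reset the inner blocks optimally. Its terminal spins
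have changed from opposite to equal. Its contribution to $U$ thus rises from
at most $V_0-1/2$ to at least $V_0+1/2$, whether or not its fields were
reversed. The gain in $U_0$ is at least $L$. On a bad edge, the loss is at
most $2Lt_1w(\Gamma)$. Outside the event in Eq.~(\ref{badedges}), we obtain
\[
 \Delta_S\ge2\bigl[1-a-2at_1w(\Gamma)\bigr]|\partial S|=|\partial S| .
\]
By Eq.~(\ref{ffs}), the marked spin at the origin is negative with
probability at most $1/4$, for every box.
\end{proof}

\section{The High Connectivity Limit}\label{high}

We now use the scaling of \cite{yw}, in which $W=\tilde W/c$. We abbreviate
$\tilde W$ by $\omega$. No change of bandwidth scale is needed here.

\begin{theorem}\label{dense}
Let $R=0$, and let $g:[0,\omega_1]\to[0,1]$ be continuous. The following are
equivalent.
\begin{enumerate}
\item[(i)] $g\le\fM$ on $[0,\omega_1]$.
\item[(ii)] For every $\varepsilon>0$ and all sufficiently large $c$, there
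is a sequence of connected $c$-regular networks whose balanced fraction at
$W=\omega/c$ satisfies $|\fb-g(\omega)|\le\varepsilon$ for every
$\omega\in[0,\omega_1]$.
\end{enumerate}
\end{theorem}

\subsection{Necessity}

This direction is a routine mean-field iteration. Take any $c$-regular
network and $0<\delta\le c^{-1/2}$. Start from $\sigma^{(0)}\equiv1$ and
$m_0=1$, and set
\[
 \sigma_i^{(r+1)}=\sgn\Bigl(h_i+\delta+W\sum_{j\sim i}\sigma_j^{(r)}\Bigr),
 \qquad m_{r+1}=\erf(\omega m_r/\sqrt2).
\]
By induction, $\sigma^\delta\le\sigma^{(r)}$. Let
$e_r=\max_i\E|c^{-1}\sum_{j\sim i}\sigma_j^{(r)}-m_r|$. For any $\theta>0$,
the probability that $\sigma_i^{(r+1)}\ne\sgn(h_i+\omega m_r)$ is at most
$\theta+(\delta+\omega_1e_r)/\theta$. Optimizing $\theta$ gives
\[
 e_0=0,\qquad e_{r+1}\le c^{-1/2}+4(\delta+\omega_1e_r)^{1/2}.
\]
So $e_r\to0$ as $c\to\infty$ for each fixed $r$. By regularity,
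$f_N(\delta)\le m_r+e_r$. By Dini's theorem, $m_r$ decreases to $\fM$
uniformly on $[0,\omega_1]$. Hence
\begin{equation}\label{upper}
 f_N(\delta)\le\fM(\omega)+o(1)\qquad(c\to\infty),
\end{equation}
uniformly in the network, $\omega$ and $\delta\le c^{-1/2}$. This proves that
(ii) implies (i).

\subsection{Networks of Cliques}

Assume (i). We prove (ii) with $2\varepsilon$ in place of $\varepsilon$.
Choose $\omega_0>\sqrt{\pi/2}$ with $\fM(\omega_0)\le\varepsilon$. Extending
$g$ by a constant if necessary, assume $\omega_1>\omega_0$. For
$\omega\le\omega_0$, Eq.~(\ref{upper}) already gives the required accuracy on
every network. So let $\omega\in[\omega_0,\omega_1]$, and put
\[
 f=\fM(\omega),\quad
 \chi(h)=\max\{-\omega f,\min(\omega f,h)\},\quad
 s^2=\E\chi(Z)^2,\quad t(\omega)=\frac{2\omega f^2}s,
\]
where $Z$ is standard Gaussian. Both $f$ and
$\omega f/s=[\E\min(Z^2/(\omega f)^2,1)]^{-1/2}$ increase strictly with
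$\omega$. Thus $t(\omega)$ is a homeomorphism onto an interval
$I\subset(0,\infty)$. Take the weighted networks of Lemma~\ref{unit} which
track, within $\varepsilon$, the function
\[
 \tilde g(t(\omega))=g(\omega)/\fM(\omega)\in[0,1].
\]

Replace each node $\alpha$ by a clique $Q_\alpha$ on $k=c+1$ nodes. For each
link $e=(\alpha\beta)$, choose sets $P_1,P_2\subset Q_\alpha$ and
$P_3,P_4\subset Q_\beta$, each of size $\lceil w_e^{1/2}k^{3/4}\rceil$. For
large $k$, all these \emph{port sets} can be chosen disjoint. Delete all
links between $P_1$ and $P_2$, and between $P_3$ and $P_4$. Insert all links
between $P_1$ and $P_3$, and between $P_2$ and $P_4$. The resulting network
is connected and $c$-regular, and it does not depend on $\omega$.

Let $0<\delta\le\delta_0k^{-1/2}$, with $\delta_0\le1$ to be chosen. Constants
below do not depend on $k,n,\omega,\delta$ or $\delta_0$. Write $m_\alpha$
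for the mean spin of $Q_\alpha$, and $S_j$ for the total spin of $P_j$. Then
\begin{equation}\label{decomp}
 U_\delta(\sigma)=\sum_\alpha F_\alpha+\sum_eT_e
 +O\bigl(n(1+\delta_0\sqrt k)\bigr),
\end{equation}
where
\[
 F_\alpha=\frac{k\omega}2m_\alpha^2+\sum_{i\in Q_\alpha}h_i\sigma_i,\qquad
 T_e=\frac\omega c\,(S_1S_3+S_2S_4-S_1S_2-S_3S_4).
\]
In particular $|T_e|\le C\sqrt k$.

\subsection{A Clique as a Single Spin}

The random field Curie--Weiss model has two ordered states, whose energies
differ by an approximately Gaussian amount of order $\sqrt k$
\cite{amp,kulske}. We need a quantitative form of this fact. For $\tau=\pm1$
and $x\in[0,1]$, put
\[
 \Psi_\alpha^\tau(x)=\sum_{i\in Q_\alpha}|h_i+\tau\omega x|
 -\frac{k\omega x^2}2,\qquad k\Phi(x)=\E\Psi_\alpha^\tau(x).
\]
The derivative $\Phi'(x)=\omega[\erf(\omega x/\sqrt2)-x]$ is strictly concave
and vanishes at $0$ and $f$. So $\Phi$ has a unique maximum at $f$, and
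$\Phi''(f)<0$. By compactness, there is $\lambda>0$ such that
$\Phi(x)\le\Phi(f)-2\lambda(x-f)^2$ for all $x\in[0,1]$ and
$\omega\in[\omega_0,\omega_1]$.

Let $D_\alpha/\sqrt k$ be the uniform distance between the empirical
distribution function of the fields in $Q_\alpha$ and the Gaussian one. The
inequality $\P(D_\alpha>x)\le2e^{-2x^2}$ \cite{massart} gives
$\E D_\alpha^2\le1$. The function $\Psi_\alpha^\tau-k\Phi$ has Lipschitz
constant at most $2\omega\sqrt kD_\alpha$. Thus, for any configuration and
$\tau_\alpha=\sgn m_\alpha$,
\begin{equation}\label{cliqueup}
 F_\alpha\le\Psi_\alpha^{\tau_\alpha}(|m_\alpha|)
 \le\Psi_\alpha^{\tau_\alpha}(f)-\lambda k(|m_\alpha|-f)^2+CD_\alpha^2 .
\end{equation}
The first inequality follows by writing
$F_\alpha=\sum_i(h_i+\omega m_\alpha)\sigma_i-k\omega m_\alpha^2/2$.

Conversely, the \emph{trial state} $\sigma_i=\sgn(h_i+\tau\omega f)$ has
\begin{equation}\label{cliquedown}
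 F_\alpha=\Psi_\alpha^\tau(f)+\frac{k\omega}2(m_\alpha-\tau f)^2
 \ge\Psi_\alpha^\tau(f).
\end{equation}
Finally, with $C_\alpha$ independent of $\tau$,
\begin{equation}\label{cliquefield}
 \Psi_\alpha^\tau(f)=C_\alpha+\tau\sum_{i\in Q_\alpha}\chi(h_i).
\end{equation}

\subsection{Realizing the Curve}

From now on, $m_\alpha$ and $\tau_\alpha$ refer to the ground state
$\sigma^\delta$. Compare it with the configuration which uses the plus trial
state in every clique. Equations (\ref{decomp})--(\ref{cliquefield}) give
\begin{equation}\label{msquare}
 \sum_\alpha\E(|m_\alpha|-f)^2\le Cnk^{-1/2}.
\end{equation}

Each ground state spin follows its local field, which at $i\in Q_\alpha$ is
$h_i+\omega m_\alpha+O(k^{-1/4})$. By Eq.~(\ref{msquare}), the expected
number of cliques with $||m_\alpha|-f|>k^{-1/6}$ is at most $Cnk^{-1/6}$. In
any other clique, a spin can differ from the trial state $\tau_\alpha$ only
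if $\min_\pm|h_i\pm\omega f|\le Ck^{-1/6}$. In each of the two trial states,
the spins are independent with mean $\pm f$. Summing over all port sets
$P\subset Q_\alpha$ and all $\alpha$, we obtain
\[
 \sum_P\E\Bigl|\frac1{|P|}\sum_{i\in P}\sigma_i^\delta-f\tau_\alpha\Bigr|
 \le Cnk^{-1/6}.
\]
Consequently
\begin{equation}\label{coupling}
 T_e=2\omega f^2\sqrt k\,w_e(\tau_\alpha\tau_\beta-1)+\text{error},
\end{equation}
where the absolute errors have total mean at most $Cnk^{1/3}$. The same bound
holds for all choices of trial states simultaneously, since each port set has
only two trial configurations.

The mean central limit theorem \cite{esseen} bounds the $L^1$ Wasserstein
distance between a normalized sum of $k$ independent copies of a centred
variable and a standard Gaussian by $Ck^{-1/2}$ times the normalized third
absolute moment. We can therefore couple the sums
$(s\sqrt k)^{-1}\sum_{i\in Q_\alpha}\chi(h_i)$ to independent standard
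Gaussians $h_\alpha$, each with mean absolute error $O(k^{-1/2})$.

Let $U$ be the function of the weighted network with these fields and with
$t=t(\omega)$. Equations (\ref{decomp})--(\ref{coupling}) give
\begin{align*}
 U_\delta(\sigma^\delta)&\le C_*+s\sqrt k\,[U(\tau)+X],\\
 U_\delta(\text{trial states }\tau')&\ge C_*+s\sqrt k\,[U(\tau')-X]
 \qquad\text{for every }\tau' .
\end{align*}
Here $C_*$ does not depend on the spins, and $X\ge0$ satisfies
$\E X\le Cn(k^{-1/6}+\delta_0)$. Since $\sigma^\delta$ is optimal,
$\gap(\tau)\le2X$.

Choose $\delta_0$ small and then $k$ large, so that the tracking property
applies to $\tau$. By Eq.~(\ref{msquare}),
$\E|m(\sigma^\delta)-f\,m(\tau)|\le Ck^{-1/4}$. Since
$f\tilde g(t(\omega))=g(\omega)$, Eq.~(\ref{abs}) yields
\begin{equation}\label{highapprox}
 \limsup_N|f_N(\delta)-g(\omega)|\le2\varepsilon
 \qquad(0<\delta\le\delta_0k^{-1/2})
\end{equation}
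for all sufficiently large $k$. This proves Theorem~\ref{dense}.\qed

\subsection{Small Positive Resistance}\label{resist}

Let $\xi^R$ be the optimal shortages at resistance $R$. The vector $\xi^0$
has least norm in the convex set of nonnegative vectors which cover the
deficits left by some feasible currents. Comparing costs in Eq.~(\ref{cost})
therefore gives
\[
 \|\xi^R-\xi^0\|^2\le\|\xi^R\|^2-\|\xi^0\|^2\le RNcW^2/2 .
\]
So the fraction of chemical potentials which move by more than $\delta_1/4$
is at most $8RcW^2/\delta_1^2$.

Take $\delta_1=L^{-2}$ in Eq.~(\ref{lowapprox}), or
$\delta_1=\delta_0k^{-1/2}$ in Eq.~(\ref{highapprox}). At tolerance
$\delta_1/2$, both estimates then hold for $R>0$ with the additional error
$8RcW^2/\delta_1^2$. In the high connectivity case this error is $O(R)$,
uniformly in $c$. The prescribed curve thus remains visible at a small fixed
resistance, with a tolerance of order $c^{-1/2}$. We do not claim sharp
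transitions for $R>0$.

\section{Conclusion}\label{end}

For Gaussian capacities and zero resistance, we have determined how much of
the Maxwell curve is shared by all regular networks of high connectivity. It
bounds the balanced fraction, and every nonnegative continuous curve beneath
it occurs as a limit on any bounded range of bandwidths. At connectivity
three, the balanced phase can vanish and return any finite number of times.
Equal degrees, equal bandwidths and identically distributed capacities
therefore do not ensure a unique critical bandwidth.

These results concern networkwide balance in the sense of Eq.~(\ref{fbal}).
The optimal cost is still nonincreasing in the bandwidth, and we do not
dispute the Maxwell profile as an approximation at fixed tolerance for large
$c$. Our networks are designed, so the theorems do not imply re-entrance on
random regular graphs or on $\Z^3$ itself. They do show that a proof of
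monotonicity there must use more than regularity, periodicity and the
Gaussian law. Our construction leaves open whether re-entrance is possible on
a vertex-transitive network, where relays and reservoirs cannot be given
separate roles in advance.

\begin{thebibliography}{99}

\bibitem{ws} K. Y. M. Wong and D. Saad, \emph{Inference and optimization of
real edges on sparse graphs: A statistical physics perspective},
2007 Phys. Rev. E {\bf 76} 011115

\bibitem{yw} C. H. Yeung and K. Y. M. Wong, \emph{Optimal resource allocation
in random networks with transportation bandwidths},
2009 J. Stat. Mech. P03029; arXiv:0808.3364

\bibitem{yw2} C. H. Yeung and K. Y. M. Wong, \emph{Self-organization of
balanced nodes in random networks with transportation bandwidths},
2009 arXiv:0907.4366

\bibitem{imbrie} J. Z. Imbrie, \emph{The ground state of the
three-dimensional random-field Ising model},
1985 Commun. Math. Phys. {\bf 98} 145

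\bibitem{bk} J. Bricmont and A. Kupiainen, \emph{Phase transition in the 3d
random field Ising model}, 1988 Commun. Math. Phys. {\bf 116} 539

\bibitem{dz} J. Ding and Z. Zhuang, \emph{Long range order for random field
Ising and Potts models}, 2024 Commun. Pure Appl. Math. {\bf 77} 37;
equation numbers refer to arXiv:2110.04531

\bibitem{ap} M. Aizenman and R. Peled, \emph{A power-law upper bound on the
correlations in the 2D random field Ising model},
2019 Commun. Math. Phys. {\bf 372} 865

\bibitem{st} R. H. Schonmann and N. I. Tanaka, \emph{Lack of monotonicity in
ferromagnetic Ising model phase diagrams},
1998 Ann. Appl. Probab. {\bf 8} 234

\bibitem{bhw} G. R. Brightwell, O. H\"aggstr\"om and P. Winkler,
\emph{Nonmonotonic behavior in hard-core and Widom--Rowlinson models},
1999 J. Stat. Phys. {\bf 94} 415

\bibitem{pei} Y. R. Pei, \emph{Vertical and reentrant ferromagnetic
boundaries below the Nishimori point}, 2026 arXiv:2609.37479

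\bibitem{fisher} M. E. Fisher, \emph{Transformations of Ising models},
1959 Phys. Rev. {\bf 113} 969

\bibitem{hoefling} H. Hoefling, \emph{A path algorithm for the fused lasso
signal approximator}, 2010 J. Comput. Graph. Stat. {\bf 19} 984

\bibitem{hochbaum} D. S. Hochbaum, \emph{An efficient algorithm for image
segmentation, Markov random fields and related problems},
2001 J. ACM {\bf 48} 686

\bibitem{chambolle} A. Chambolle, \emph{Total variation minimization and a
class of binary MRF models},
2005 Lecture Notes in Computer Science {\bf 3757} 136

\bibitem{b88} B. Bollob\'as, \emph{The isoperimetric number of random regular
graphs}, 1988 Eur. J. Combin. {\bf 9} 241

\bibitem{b80} B. Bollob\'as, \emph{A probabilistic proof of an asymptotic
formula for the number of labelled regular graphs},
1980 Eur. J. Combin. {\bf 1} 311

\bibitem{ffs} D. S. Fisher, J. Fr\"ohlich and T. Spencer, \emph{The Ising
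model in a random magnetic field}, 1984 J. Stat. Phys. {\bf 34} 863

\bibitem{amp} J. M. G. Amaro de Matos and J. F. Perez, \emph{Fluctuations in
the Curie--Weiss version of the random field Ising model},
1991 J. Stat. Phys. {\bf 62} 587

\bibitem{kulske} C. K\"ulske, \emph{Metastates in disordered mean-field
models: Random field and Hopfield models}, 1997 J. Stat. Phys. {\bf 88} 1257

\bibitem{massart} P. Massart, \emph{The tight constant in the
Dvoretzky--Kiefer--Wolfowitz inequality}, 1990 Ann. Probab. {\bf 18} 1269

\bibitem{esseen} C.-G. Esseen, \emph{On mean central limit theorems},
1958 Kungl. Tekn. H\"ogsk. Handl. Stockholm {\bf 121}

\end{thebibliography}
\end{document}
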